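# Robustness and inconsistency of predictive recursion: The sharp tail threshold for power-law weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much integrability predictive recursion (PR) needs in order to converge to the Kullback-Leibler projection of the true density. The data are iid, the kernel is arbitrary, the model may be mis-specified, and the initial guess has finite excess divergence. For weights $w_n\asymp n^{-\gamma}$, the PR mixture converges almost surely in Hellinger contrast if a tail probability $\tau(y)$ of the likelihood ratios is $o(1/\log y)$ when $0<\gamma<1$, or $o(1/\log\log y)$ when $\gamma=1$. These conditions are sharp in the worst case over models with a given tail bound, and we find the order of the worst limiting error when they fail.

For every deterministic weight sequence that tends to zero and has divergent sum, we construct a kernel for which PR almost surely fails to converge to the true density, even weakly, although it is started at the true mixing distribution. For $1/2<\gamma\le1$, we also construct an inconsistent normal location-scale example in which the initial divergence is finite and the truth lies in the Kullback-Leibler closure of the model. A weighted average of the PR iterates converges without the tail condition.

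**AMS subject classifications:** Primary 62G20; secondary 62G07, 62G35, 62L20.

**Keywords and phrases:** Inconsistency, Kullback-Leibler projection, last iterate, mixture models, stochastic approximation.

## 1. Introduction

Let $X_1,X_2,\ldots$ be independent observations from a density $m$ with respect to a $\sigma$-finite measure $\nu$. A mixture model approximates $m$ by densities
$$m_\Phi(x)=\int_\Theta p(x|\theta)\,d\Phi(\theta),$$
where the kernel $p$ is known and the probability measure $\Phi$ is not. Newton's predictive recursion [12] fits such a model in one pass through the data.

**Algorithm PR.** Given a probability measure $F_0$ and deterministic weights $w_i\in(0,1)$, put $m_i=m_{F_i}$ and
$$dF_i(\theta)=\Big\{1-w_i+w_i\frac{p(X_i|\theta)}{m_{i-1}(X_i)}\Big\}\,dF_{i-1}(\theta),\qquad i\ge1.$$

Consistency was proved for finite $\Theta$ by Ghosh and Tokdar [5], and more generally by Tokdar, Martin and Ghosh [15]. Martin and Tokdar [11] (henceforth, MT) showed that PR is robust: even if $m$ is not a mixture, $m_n$ converges to the mixture closest to $m$ in Kullback-Leibler (KL) divergence $K$. Besides compactness and continuity, they assume
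$$\sup_{\theta_1,\theta_2}\int\{p(x|\theta_1)/p(x|\theta_2)\}^2\,m(x)\,d\nu(x)<\infty.\tag{1.1}$$
For the normal location kernel, this excludes unbounded $\Theta$ and data with polynomial tails. Dixit and Martin [3] replaced the denominator in (1.1) by $m_0$, for compact $\Theta$ and weights $a/(i+1)$ with small $a$. Compactness and square-integrability remain in use in recent work [4].

This leaves open whether such conditions are needed at all. PR was designed to imitate a Bayesian procedure, and a posterior distribution is weakly consistent under a KL support condition alone [14]. One might expect the same of PR. We show that this is false, and we locate the boundary.

Let $a_n=\sum_{i\le n}w_i$, let $m^*$ be the KL projection of $m$, and define
$$\tau(y)=\sup_{\Phi\ll F_0}\Pr\Big[\int\Big\{\frac{p(X_1|\theta)}{m^*(X_1)}\Big\}^2d\Phi(\theta)>y\Big].\tag{1.2}$$
Suppose that the initial divergence is finite, in the sense of condition B1 below, and that $w_n\asymp n^{-\gamma}$ with $0<\gamma\le 1$. Our main result, Theorem 4.2, concerns the models whose tail $\tau$ is bounded by a given nonincreasing function $\psi$. It says that their worst limiting $L_1$ error is of order
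$$\min\Big\{1,\ \limsup_n\sqrt{\psi(n)\log a_n}\Big\}.$$

The upper bound needs no topology on $\Theta$. In particular, PR is robust under a logarithmic moment condition of the kind used for maximum likelihood by Wald [16] and by Kiefer and Wolfowitz [7]. The bound also covers the integrability conditions of [3, 11]. Our conclusions concern the Hellinger contrast and $L_1$ error. Convergence of the KL divergence itself, which those papers also obtain, is not claimed.

The lower bound is attained by well-specified models in which $F_0$ is the true mixing distribution. The same construction shows that no deterministic weights with $w_n\to0$ and $a_n\to\infty$ make PR strongly consistent for every kernel (Theorem 4.1). For $1/2<\gamma\le1$, inconsistency occurs even for normal location-scale mixtures, with a suitable truth and initial guess (Theorem 4.3). We know of no earlier examples of this kind. Section 5 shows that averaging the iterates removes the need for a tail condition.

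Several ideas come from optimization. For finite $\Theta$, PR is the Soft-Bayes algorithm, whose regret was bounded by Orseau, Lattimore and Legg [13]. Our moving comparison measure adapts a device of Zamani and Glineur [17] and of Liu and Zhou [10]. The counterexamples are motivated by the logarithmic gap between the last and average iterates of subgradient descent, found by Harvey, Liaw, Plan and Randhawa [6].

## 2. Kullback-Leibler projections

Throughout, $p$ is jointly measurable and each $p(\cdot|\theta)$ is a probability density. We write $P$ for the law of $X_1$, $P(g)=\int gm\,d\nu$, and $\|\cdot\|$ for the $L_1(\nu)$ norm or the total variation norm. Let $\mathbb F$ be the set of probability measures dominated by $F_0$. Let $\mathbb F_b$ consist of those whose $F_0$-density is bounded away from $0$ and $\infty$. Assume the following.

**B1.** $m_0>0$ $P$-a.s., and $W:=\sup_{\Phi\in\mathbb F_b}P\log(m_\Phi/m_0)<\infty$.

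This holds whenever $K(m,m_0)<\infty$.

Put $h(y)=y-1-\log y$. If $r\ge0$ and $P(r)\le1$, then
$$P\{h(r)\}\le-P\log r,\qquad (P|r-1|)^2\le4P(\sqrt r-1)^2\le-4P\log r.\tag{2.1}$$
These follow from Cauchy–Schwarz and $1-\sqrt r\le-\log\sqrt r$.

The next lemma is a version of the reverse information projection of Li [9]; see also [8]. We include a short proof.

**Lemma 2.1.** *Under* B1 *there is a $P$-a.s. unique function $m^*$, with $\log(m^*/m_0)\in L_1(P)$, such that*

(a) *$P\{p(\cdot|\theta)/m^*\}\le1$ for $F_0$-almost all $\theta$;*

(b) *$\inf_{\Phi\in\mathbb F_b}\kappa(\Phi)=0$, where $\kappa(\Phi)=P\log(m^*/m_\Phi)$.*

*Moreover, $P(m^*/m)\le1$.*

*Proof.* Take a maximizing sequence $\Phi_k$ in B1 and put $l_k=\log(m_{\Phi_k}/m_0)$. Evaluating the criterion at $(\Phi_j+\Phi_k)/2$ gives
$$P\log\cosh\{(l_j-l_k)/2\}\le W-P(l_j+l_k)/2\to0.$$
Hence $l_k$ is Cauchy in $L_1(P)$. Call its limit $\log(m^*/m_0)$. Then (b) holds, and $P(m^*/m)\le1$ by Fatou's lemma.

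For $\Phi\in\mathbb F_b$, evaluate the criterion at $(1-\varepsilon)\Phi_k+\varepsilon\Phi$ and let $k\to\infty$. This gives $P\log(1-\varepsilon+\varepsilon m_\Phi/m^*)\le0$. Dividing by $\varepsilon$ and using Fatou's lemma yields $P(m_\Phi/m^*)\le1$. Since $\Phi\in\mathbb F_b$ is arbitrary, (a) follows.

If $m'$ also satisfies (a) and (b), then (2.1) and Fatou's lemma give $P(m'/m^*)\le1$ and $P(m^*/m')\le1$. Thus $m'=m^*$. □

If $K(m,m_0)<\infty$, then $K(m,m^*)=\inf_{\mathbb F}K(m,m_\Phi)$, and $m^*=m$ when this infimum is zero. We measure error by
$$d(\Phi)=P|m_\Phi/m^*-1|,\qquad d_n=d(F_n).$$
The Hellinger contrast of MT, $\rho^2=\frac12P(\sqrt{m_\Phi/m^*}-1)^2$, satisfies $2\rho^2\le d\le\sqrt8\,\rho$. When $m^*=m$, we have $d\le\|m_\Phi-m\|\le2d$. By Lemma 2.1(a),
$$|d(\Phi)-d(\Phi')|\le\|\Phi-\Phi'\|,\qquad\Phi,\Phi'\in\mathbb F.\tag{2.2}$$

## 3. Robustness under a logarithmic tail condition

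### 3.1. Preliminaries

Our condition on the weights is the following.

**B2.** $a_n\to\infty$, and $w_n=O(a_n^{-c})$ for some $c>0$.

It holds for $w_n\asymp n^{-\gamma}$ with $0<\gamma\le1$. It also holds for all nonincreasing weights with $\sum w_n=\infty$ and $\sum w_n^2<\infty$, since then $a_nw_n\le\sum_iw_i^2$.

We make no attempt to control $\kappa(F_n)$. Instead we follow an auxiliary measure that has small divergence and ends close to $F_n$. Fix a horizon $n$ and $G_0\in\mathbb F_b$. For $i\le n$ define
$$T_i=1+a_n-a_i,\qquad\beta_i=\frac{w_i}{T_i},\qquad G_i=\frac{G_{i-1}+\beta_iF_{i-1}}{1+\beta_i},$$
$$V_i=\kappa(G_i)+K(G_i,F_i)/T_i .$$
Note that $1+\beta_i=T_{i-1}/T_i$, and that $G_i$ depends only on $X_1,\ldots,X_{i-1}$. The next lemma is proved in the Appendix.

**Lemma 3.1.** *Under* B1*, $d_n^2\le6V_n$, and for $1\le i\le n$,*
$$V_i\le V_{i-1}+\beta_i(b_iV_{i-1}+e_i+\xi_i),$$
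*where the $\xi_i$ are martingale differences with $|\xi_i|\le2$, and*
$$b_i=\frac{2}{h(w_i^{1/8})},\qquad e_i=2\tau(w_i^{-1/2})+4w_i^{1/4}+\frac{w_i}{1-w_i}.$$

### 3.2. Main results

**Theorem 3.2.** *Under* B1–B2 *there is a constant $C$, depending only on $c$, such that*
$$\limsup_nd_n^2\le C\limsup_n\tau(w_n^{-1/2})\log a_n\quad a.s.$$

*Proof.* Call the last limit superior $L$, and assume that it is finite. Since $\beta_i\le1$,
$$\sum_{i\le n}\beta_i\le2\sum_{i\le n}\log(T_{i-1}/T_i)=2\log(1+a_n).$$
It follows that, for any sequence $z_i\ge0$,
$$\limsup_n\sum_{i\le n}\beta_iz_i\le2\limsup_nz_n\log a_n.\tag{3.1}$$
Indeed, if the right side is finite, then $z_i\to0$. The terms with $a_i\le a_n/2$ contribute at most $2a_n^{-1}\sum_{i\le n}w_iz_i\to0$, and for the other terms $\log a_i\sim\log a_n$. By (3.1) and B2,
$$\limsup_n\sum_{i\le n}\beta_ib_i\le32/c,\qquad\limsup_n\sum_{i\le n}\beta_ie_i\le4L.$$

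The same split gives $\max_{i\le n}\beta_i=O(a_n^{-\min(c,1)})$. Hence $\sum_i\beta_i^2=O(a_n^{-c'})$ for some $c'>0$. Let $M_n=\max_{0\le j\le n}\sum_{i\le j}\beta_i\xi_i$. By the maximal form of Azuma's inequality,
$$\Pr(M_n>\varepsilon)\le\exp\Big(-\frac{\varepsilon^2}{8\sum_i\beta_i^2}\Big).$$
Let $n_k$ be the first $n$ with $a_n\ge\sqrt k$. Then $M_{n_k}\to0$ a.s., by the Borel–Cantelli lemma.

Lemma 3.1 and the discrete Gronwall inequality give
$$V_n\le\Big\{\kappa(G_0)+\frac{K(G_0,F_0)}{1+a_n}+\sum_i\beta_ie_i+M_n\Big\}\exp\Big(\sum_i\beta_ib_i\Big).$$
Therefore $\limsup_kd_{n_k}^2\le6e^{32/c}\{\kappa(G_0)+4L\}$ a.s. If $\sqrt k\le a_n<\sqrt{k+1}$, then (2.2) gives $|d_n-d_{n_k}|\le2(a_n-a_{n_k})\to0$. So the bound holds along the full sequence. Finally, let $\kappa(G_0)\to0$ along a countable sequence, using Lemma 2.1(b). □

**Corollary 3.3.** *Assume* B2*, that $m_0>0$ $P$-a.s., and one of the following:*

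(a) *$P\log(\bar p/m_0)<\infty$ for some measurable $\bar p\ge\sup_\theta p(\cdot|\theta)$;*

(b) *$\sup_\theta P\{p(\cdot|\theta)^2/m_0^2\}\le B<\infty$.*

*Then* B1 *holds and $d_n\to0$ a.s.*

*Proof.* Under (a), B1 is immediate. Also $\tau(y)\le P(\bar p/m^*>\sqrt y)=o(1/\log y)$, because $\log(\bar p/m^*)$ is integrable. Under (b), Jensen's inequality gives $W\le\frac12\log B$. Markov's inequality gives
$$\tau(y)\le P(m_0/m^*>y^{1/4})+By^{-1/2}\le y^{-1/4}+By^{-1/2}.$$
In both cases Theorem 3.2 applies with a zero right side, since $\log a_n=O(\log(1/w_n))$. □

Condition (b) is that of [3], and it follows from (1.1) by Jensen's inequality.

**Corollary 3.4.** *Let $\Theta$ be a separable metric space, let $p(x|\cdot)$ be continuous, and let $F_0$ have full support. Assume* B1 *and $d_n\to0$ a.s.*

(a) *If $m=m_F$ for some probability measure $F$, then $\|m_n-m\|\to0$ a.s.*

(b) *If $\Theta$ is compact, then a.s. every weak limit point of $F_n$ minimizes $K(m,m_\Phi)$ over all probability measures $\Phi$. If the minimizer is unique, $F_n$ converges weakly to it.*

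*Proof.* By Fatou's lemma, Lemma 2.1(a) holds for every $\theta$. So $P(m_\Phi/m^*)\le1$ for every $\Phi$. In case (a), $P(m/m^*)\le1$ and $P(m^*/m)\le1$, whence $m^*=m$. In case (b), a limit point $F$ has $m_F=m^*$ $P$-a.s., and Jensen's inequality gives $P\log(m_\Phi/m_F)\le0$. □

**Example 3.5.** For the normal location kernel on any $\Theta\subset\mathbb R^d$, take $\bar p$ constant. Since $\log(1/m_0(x))=O(1+|x|^2)$, Corollary 3.3 applies for every $F_0$ and every $m$ with a finite second moment. For the Poisson kernel on $(0,\infty)$, it applies whenever $P(X\log(1+X))<\infty$. Thus convergence in these models requires neither compact support nor the sieves of MT, Section 5.

## 4. Inconsistency and sharpness

Put $Q_n=a_n/(1+\sum_{i\le n}w_i^2)$. If $w_n\to0$ and $a_n\to\infty$, then $Q_n\to\infty$.

**Theorem 4.1.** *Suppose that $w_n\to0$ and $a_n\to\infty$. Let $0<\alpha\le1/2$, and let $\mathcal N$ be an infinite set of positive integers. There are a kernel on the real line and a measure $F_0$ such that, for data from $m=m_0$,*
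$$\limsup_n\int_{[0,1]}(m_n-m)\,d\nu\ge\alpha/4\quad a.s.$$
*Moreover, there are $n_1<n_2<\cdots$ in $\mathcal N$ such that, with $n_0=2$ and an absolute constant $C$,*
$$\tau(y)\le C\alpha^2/\log Q_{n_k}\qquad\text{for }y\ge n_{k-1}^4,\ k\ge1.\tag{4.1}$$

The proof is in the Appendix, and the mechanism is as follows. A region of small probability $\delta$ is explained by spikes so narrow that none is observed twice. PR lets the unobserved spikes decay. It then credits new observations from the region to components that fit it very poorly, but less poorly than their competitors. This gives those components a growth advantage of order $\delta$.

Now arrange a chain of components, each slightly worse than its predecessor on the bulk of the data, but twice as likely on the rare region. The estimate moves along the chain. Each transfer takes half as long as the previous one, so the discarded components have no time to recover. There is room for about $\log Q_n$ transfers, and together they produce a squared error of order $\delta\log Q_n$.

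For power-law weights, this matches Theorem 3.2.

**Theorem 4.2.** *Let $w_n\asymp n^{-\gamma}$ with $0<\gamma\le1$. Let $\psi\ge0$ be nonincreasing, and put $L=\limsup_n\psi(n)\log a_n\in[0,\infty]$. Consider all triples $(p,F_0,m)$ that satisfy* B1 *and $\tau(y)\le\psi(y)$ for $y\ge16$. There is a constant $C$, depending only on the weights, such that:*

(a) *every such triple has $\limsup_nd_n\le C\min(1,\sqrt L)$ a.s.;*

(b) *some such triple, with $m=m_0$, has $\limsup_nd_n\ge C^{-1}\min(1,\sqrt L)$ a.s.*

*In particular, $d_n\to0$ a.s. for all such triples if and only if*
$$\psi(y)=o(1/\log y)\quad(\gamma<1),\qquad\psi(y)=o(1/\log\log y)\quad(\gamma=1).$$

*Proof.* Both $\log a_n$ and $\log Q_n$ are of order $\log n$ if $\gamma<1$, and of order $\log\log n$ if $\gamma=1$. These orders do not change when $n$ is replaced by a fixed power of $n$. So (a) follows from Theorem 3.2 and $d_n\le2$.

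If $L=0$, a one-point $\Theta$ proves (b). If $L>0$, monotonicity of $\psi$ gives an infinite set $\mathcal N$ on which $\psi(n^4)\log Q_n\ge c_1\min(1,L)$, where $c_1>0$ depends only on the weights. Apply Theorem 4.1 with $\alpha^2$ a small multiple of $\min(1,L)$. For $n_{k-1}^4\le y<n_k^4$, (4.1) gives $\tau(y)\le\psi(n_k^4)\le\psi(y)$. □

The same mechanism operates in a standard model.

**Theorem 4.3.** *Let $p(\cdot|\mu,\sigma)$ be the $N(\mu,\sigma^2)$ density, with $\Theta=\mathbb R\times(0,1]$. Let $w_n\asymp n^{-\gamma}$ with $1/2<\gamma\le1$. There are discrete probability measures $F$ and $F_0$, and a deterministic sequence $n_k\to\infty$, such that $m=m_F$ satisfies*
$$K(m,m_0)<\infty,\qquad\inf_{\Phi\ll F_0}K(m,m_\Phi)=0,\qquad\int_{-\infty}^0m\ge0.45,$$
*but almost surely $\int_{-\infty}^0m_{n_k}\le1/3$ for all large $k$.*

Here the fitted distribution fails to converge weakly to the truth even in probability. The proof is in the Appendix.

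## 5. An averaged PR algorithm

The failures above occupy a vanishing fraction of time, when time is measured by $a_n$. This suggests averaging, as in Barron's treatment of Bayes predictive densities [1]; compare [2].

**Algorithm APR.** Run PR, and report $\bar F_n=a_n^{-1}\sum_{i\le n}w_iF_{i-1}$.

The average can be updated recursively, so APR is also a one-pass algorithm.

**Theorem 5.1.** *Assume* B1*, $w_n\to0$ and $a_n\to\infty$. Then, for any kernel, $a_n^{-1}\sum_{i\le n}w_id_{i-1}^2\to0$ and $d(\bar F_n)\to0$ a.s.*

The proof is in the Appendix. Corollary 3.4 holds for $\bar F_n$ with the same proof.

## 6. Discussion

For power-law weights, the robustness of PR is governed by a logarithmic tail of the likelihood ratios, which is far weaker than a second moment condition. The threshold depends on the weights. Weights of order $1/n$ tolerate much heavier tails than weights of order $n^{-\gamma}$ with $\gamma<1$, but no deterministic sequence with $w_n\to0$ and $a_n\to\infty$ tolerates all tails. Averaging does.

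The threshold is sharp over classes of models, and a particular kernel may do better. For example, we do not know whether a finite variance of $m$ rules out the behavior in Theorem 4.3. It is also open whether averaging over permutations of the data gives the protection that APR gives.

## Appendix A: Proofs

In Sections A.1 and A.2, write $q_\theta=p(\cdot|\theta)/m^*$ and $r_i=m_i/m^*$. From $\log y\ge1-1/y$ we get
$$\log\Big(1-w+\frac{wq}r\Big)\ge\frac{w(q-r)}{(1-w)r+wq}\ge\frac{wq}{r+wq}-\frac w{1-w}.\tag{A.1}$$

### A.1. Proof of Lemma 3.1

Put $s_i=\int q_\theta\,dG_i$ and $S_i=\int q_\theta^2\,dG_i$. Convexity of $K$ gives
$$K(G_i,F_{i-1})/T_i\le K(G_{i-1},F_{i-1})/T_{i-1}.$$
Since $s_{i-1}=(1+\beta_i)s_i-\beta_ir_{i-1}$,
$$\kappa(G_i)-\kappa(G_{i-1})\le P(s_{i-1}/s_i-1)=\beta_iP(1-r_{i-1}/s_i).$$
By Cauchy–Schwarz,
$$\int\frac{q_\theta\,dG_i}{r_{i-1}+w_iq_\theta}\ge Y_i:=\min\Big\{2,\frac{s_i^2}{r_{i-1}s_i+w_iS_i}\Big\}.$$
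So (A.1) gives $K(G_i,F_i)\le K(G_i,F_{i-1})-w_iY_i(X_i)+w_i/(1-w_i)$. These bounds show inductively that each $V_i$ is finite. With $\xi_i=P(Y_i)-Y_i(X_i)$, they also give
$$V_i-V_{i-1}\le\beta_i\Big\{P\Big(2-\frac{r_{i-1}}{s_i}-Y_i\Big)+\frac{w_i}{1-w_i}+\xi_i\Big\}.$$

Apply $y+1/y\ge2$ with $y=r_{i-1}/s_i+w_iS_i/s_i^2$, and use $s_i\ge s_{i-1}/2$. This yields
$$2-r_{i-1}/s_i-Y_i\le\min\{2,\,4w_iS_i/s_{i-1}^2\}.$$
The right side is at most $4w_i^{1/4}$ unless $S_i>w_i^{-1/2}$ or $s_{i-1}<w_i^{1/8}$. The first set has $P$-measure at most $\tau(w_i^{-1/2})$. By (2.1), the second has $P$-measure at most $V_{i-1}/h(w_i^{1/8})$. This proves the recursion.

Finally, $T_n=1$. So (2.1), (2.2) and Pinsker's inequality give
$$d_n\le2\sqrt{\kappa(G_n)}+\sqrt{2K(G_n,F_n)}\le\sqrt{6V_n}.\qquad\square$$

### A.2. Proof of Theorem 5.1

Given $\varepsilon>0$, use Lemma 2.1 and (2.1) to choose $G\in\mathbb F_b$ and $M<\infty$ such that $s=\int\min(q_\theta,M)\,dG$ satisfies $P|s-1|\le\varepsilon$. Put $Y_i=\min\{3,s/(r_{i-1}+w_iM)\}$. By (A.1),
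$$0\le K(G,F_n)\le K(G,F_0)+\sum_{i\le n}w_i\Big\{\frac1{1-w_i}-Y_i(X_i)\Big\}.$$
Since $\sum w_i^2/a_i^2<\infty$, the martingale strong law gives $\limsup a_n^{-1}\sum_{i\le n}w_iP(Y_i)\le1$ a.s. Now
$$Y_i\ge\min(3,1/r_{i-1})-3|s-1|-9Mw_i,$$
and $r+\min(3,1/r)-2\ge(\sqrt r-1)^2$ for all $r>0$. Because $P(r_{i-1})\le1$, (2.1) gives
$$d_{i-1}^2/4\le P(Y_i)-1+3\varepsilon+9Mw_i.$$
Average over $i$ and let $\varepsilon\to0$. The claim for $\bar F_n$ follows by convexity. □

### A.3. Proof of Theorem 4.1

**The model.** Let $A_k=(k,k+1]$ for $k\ge1$. Let $P$ spread mass $\delta_k$ uniformly on $A_k$, and the remaining mass, at least $1/2$, uniformly on $[-1,1]$. Take $\nu=P$, so that $m\equiv1$. Divide $A_k$ into $N_k=n_k^2$ equal bins.

A parameter $\theta$ consists of a *type* and a sequence $(B_1,B_2,\ldots)$, where $B_l$ is a bin of $A_l$. The types are a base type $o$ and the pairs $(k,j)$ with $k\ge1$ and $0\le j\le J_k$. Under $F_0$, the types have probabilities $\pi_o\ge1/2$ and $\pi_{kj}$. The bins are uniform, mutually independent, and independent of the type.

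On $[-1,1]$ the kernel is $1+\alpha s(x)$, where $s$ depends on the type:
$$s_{kj}(x)=\operatorname{sign}(x)\,1\{|x|\le j/J_k\},\qquad s_o=-\pi_o^{-1}\sum_{k,j}\pi_{kj}s_{kj}.$$
These functions are odd and bounded by 1 in absolute value.

On $A_l$ the kernel is $c+(1-c)N_l1\{x\in B_l\}$, where the *floor* $c$ depends on $l$ and the type. Put $\eta_l=2^{-J_l-2}$. The base type has floor $\eta_l$. Type $(k,j)$ has floor
$$1\ \ (l<k),\qquad2^{j+1}\eta_k\ \ (l=k),\qquad\eta_l\ \ (l>k).$$
Each kernel is a probability density, and $m_0\equiv1$.

**The constants.** Start with $\delta_0=1$ and $\pi_{10}=1/8$. Suppose that $\pi_{k0}$ and the earlier blocks have been chosen. For a large $n=n_k\in\mathcal N$, write $t=a_n$ and $Q=Q_n\le t$, and set
$$J=J_k=\lfloor\tfrac1{100}\log_2Q\rfloor,\qquad\delta=\delta_k=128\alpha^2/J,\qquad\eta=\eta_k,$$
$$T=tQ^{-1/10},\qquad\Delta=tQ^{-1/5},\qquad\mathcal E=tQ^{-1/4},$$
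$$v^{(j)}=T(1-4^{-j}),\qquad\pi_{kj}=\pi_{k,j-1}\exp(-2^jv^{(j)})\quad(j\ge1).$$
Take $n$ large enough that $\delta_k\le\delta_{k-1}/(2n_{k-1})$ and $\sum_j\pi_{kj}\le2\pi_{k0}$. On $[-1,k+1]$, the ratio of any two kernels is at most $R_k=N_k/\min_{l\le k}\eta_l$. Put $\pi_{k+1,0}=\pi_{k0}R_k^{-n}/Q$.

These choices ensure $\pi_o\ge1/2$ and $\sum_{k\ge1}\delta_k\le1/2$. All kernels are at most $n_{k-1}^2$ on $[-1,k]$, and $P((k,\infty))\le2\delta_k$. This proves (4.1).

Below, limits are taken as $n\to\infty$ with the earlier blocks fixed. They are uniform in the later blocks. We have
$$1/\eta=O(Q^{1/100}),\quad\mathcal E=o(\Delta),\quad\Delta=o(4^{-J}T),\quad T/\delta=o(t),\quad\Delta\ge t^{4/5}.$$

Call type $(k,j)$ *group $j$*, and collect all other types into *group $-1$*. Let $f_j(i)$ be the $F_i$-mass of group $j$, and let $p_{j,i}$ be its average kernel under $F_i$. Then
$$f_j(i)=f_j(i-1)\{1-w_i+w_i\,p_{j,i-1}(X_i)/m_{i-1}(X_i)\}.$$

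**Step 1: unvisited bins.** On the bins of $A_k$ not visited by time $i$, the function $p_{j,i}$ equals a constant $c_{j,i}\in[\eta,1]$. There $m_i$ equals $\mu_i=\sum_jf_j(i)c_{j,i}$.

Let $i_0$ be the first $i$ with $a_i\ge tQ^{-1/2}$. Let $\Omega$ be the event that:

- none of $X_1,\ldots,X_n$ exceeds $k+1$;
- no two of them share a bin of $A_k$;
- $\sum_{i\le i_0}w_i1\{X_i\in A_k\}\ge\delta tQ^{-1/2}/2$.

The three failure probabilities are at most $\delta$, $\delta^2$ and $4/(\delta t)$, the last by Chebyshev's inequality. So $\Pr(\Omega)\to1$.

Given the type, the bins remain independent under $F_i$. Consider a type with floor $c\le1/2$ on $A_k$. On $\Omega$, the bin containing $X_l\in A_k$ has weight $1+N_ku_l(1-c)/(1+u_lc)$ relative to an unvisited bin, where $u_l=w_l/\{(1-w_l)\mu_{l-1}\}\ge w_l$. So the average kernel of this type on an unvisited bin is
$$c+(1-c)\Big\{1+\sum_{l\le i:\,X_l\in A_k}\frac{u_l(1-c)}{1+u_lc}\Big\}^{-1}.$$
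Each summand is at least $w_l/3$. For $i\ge i_0$, the excess over $c$ is therefore at most $6Q^{-1/2}/\delta$.

The types of later blocks have floor 1. Their total mass, relative to the base type, starts below $R_k^{-n}/Q$ and grows by a factor of at most $R_k$ per step. Consequently, on $\Omega$,
$$0\le c_{j,i}-2^{j+1}\eta\le Q^{-2/5},\qquad-1\le j\le J,\quad i_0\le i\le n.\tag{A.2}$$

**Step 2: log odds.** Put $D_j(i)=\log\{f_j(i)/f_{j-1}(i)\}$ for $0\le j\le J$. Define
$$\zeta_{j,i}=\frac{(p_{j,i-1}-p_{j-1,i-1})(X_i)}{m_{i-1}(X_i)}1\{X_i\le k\}+\frac{c_{j,i-1}-c_{j-1,i-1}}{\mu_{i-1}}1\{X_i\in A_k\}.$$
For large $n$, all likelihood ratios appearing here are at most $1/\eta$. Since $0\le z-\log(1+z)\le z^2/(1+z)$ and $\sup w_i<1$, on $\Omega$ we have
$$D_j(i)-D_j(i-1)=w_i\zeta_{j,i}+O(w_i^2/\eta^2).$$
The remainders sum to $o(\mathcal E)$, because $\sum_{i\le n}w_i^2\le t/Q$. By Kolmogorov's maximal inequality, replacing each $\zeta_{j,i}$ by its conditional mean changes the partial sums by $o_p(\mathcal E)$, uniformly in $j$ and $i\le n$.

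We compute the conditional mean region by region, omitting the time index. Write $f_{\ge j}=\sum_{l\ge j}f_l$ and $\varepsilon=2\alpha^2/J=\delta/64$.

*On $[-1,1]$*, write $p_j=1+\alpha s_j$ and $\bar s=\sum_jf_js_j$. For any bounded odd $y$,
$$\int_{-1}^1\frac{\alpha y}{1+\alpha\bar s}\,dP=-\alpha^2\int_{-1}^1\frac{y\bar s}{1-\alpha^2\bar s^2}\,dP.$$
For $j\ge1$, take $y=s_j-s_{j-1}$. It is supported on a set of measure at most $1/J$, on which $|\bar s|\le f_{-1}+f_{\ge j}$. So the contribution is at most $\varepsilon(f_{-1}+f_{\ge j})$ in absolute value. For $j=0$, take $y=-s_{-1}$ and discard the nonnegative term $f_{-1}s_{-1}^2$. The contribution is at least $-\varepsilon\sum_{l\ge1}lf_l=-\varepsilon\sum_{l\ge1}f_{\ge l}$.

*On $A_l$ with $l<k$*, the contribution is zero for $j\ge1$. For $j=0$ it is nonnegative. Indeed, $y=p_{-1}-1$ has integral zero on $A_l$, and $y/(1+f_{-1}y)\le y$.

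*On $A_k$*, by (A.2), the contribution is $2^j\delta\eta/\mu_{i-1}$ up to an error. The error is $O(Q^{-2/5}/\eta)$ for $i>i_0$ and $O(1/\eta)$ otherwise. Weighted by $w_i$, these errors sum to $o(\mathcal E)$.

Define
$$v_i=\delta\eta\sum_{l\le i}\frac{w_l}{\mu_{l-1}},\qquad U_j(i)=\sum_{l\le i}w_lf_{\ge j}(l-1),\qquad U_-(i)=\sum_{l\le i}w_lf_{-1}(l-1).$$
We have shown that, with probability tending to one, (A.2) holds and, for all $i\le n$,
$$|D_j(i)-2^j(v_i-v^{(j)})|\le\varepsilon\{U_j(i)+U_-(i)\}+\mathcal E\qquad(j\ge1),\tag{A.3}$$
$$D_0(i)\ge v_i-\varepsilon\sum_{j\ge1}U_j(i)-\mathcal E.\tag{A.4}$$
Steps 3 and 4 take place on this event.

**Step 3: an induction.** The increments of $v_i$ are at most $w_i$. Let $i_*$ be the smaller of $n$ and the first $i$ with $v_i\ge T$. We claim that for all $i\le i_*$:

(i) if $j\ge1$ and $v_i\le v^{(j)}-\Delta$, then $f_j(i)\le e^{-\Delta/2}$;

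(ii) if $v_i\ge\Delta$, then $f_{-1}(i)\le e^{-\Delta/2}$.

Assume this for all times before $i$. Define the *level* of a step $l\le i$ to be the largest $j\in\{0,\ldots,J\}$ with $v_{l-1}>v^{(j)}-\Delta$. If $l>i_0$ has level $j$, then (i) and (A.2) give $\mu_{l-1}\le2^{j+2}\eta$. Hence
$$w_l\le2^{j+2}(v_l-v_{l-1})/\delta.$$
During the steps of level $j$, $v$ increases by at most $4^{-j}T+\Delta+1\le2\cdot4^{-j}T$. So these steps, after time $i_0$, have total weight at most $8\cdot2^{-j}T/\delta$. Likewise, the steps after $i_0$ with $v_{l-1}<\Delta$ have level 0 and total weight at most $4(\Delta+1)/\delta$. Since $a_{i_0}+tJe^{-\Delta/2}\le\mathcal E/J$, we obtain
$$a_i\le16T/\delta+\mathcal E,\qquad U_-(i)\le5\Delta/\delta,$$
$$U_j(i)\le16\cdot2^{-j}(T/\delta)\,1\{v_i>v^{(j)}-\Delta\}+\mathcal E/J.\tag{A.5}$$

Under the hypothesis of (i), (A.3) now gives $D_j(i)\le-2\Delta+5\Delta/64+2\mathcal E\le-\Delta/2$. This proves (i).

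For (ii), suppose first that $v_i\le v^{(1)}-\Delta$. Then (A.4) gives $D_0(i)\ge\Delta-2\mathcal E$. Otherwise it gives $D_0(i)\ge3T/4-\Delta-T/4-2\mathcal E$. Both bounds exceed $\Delta/2$, which completes the induction.

**Step 4: conclusion.** Since $a_{i_*}\le16T/\delta+\mathcal E<t$, we have $i_*<n$, and so $v_{i_*}\ge T$. By (A.3) and (A.5), for $1\le j\le J$,
$$D_j(i_*)\ge\tfrac34\,2^{-j}T-5\Delta/64-2\mathcal E\ge\Delta.$$
With (ii), this gives $f_J(i_*)\ge1-(J+1)e^{-\Delta/2}$. Also $i_*\ge T\to\infty$, and
$$\int_{[0,1]}(m_{i_*}-1)\,dP\ge\alpha\{2f_J(i_*)-1\}/4.$$
Choose $n_k$ so large that, with probability at least $1-2^{-k}$, we have $i_*\ge k$ and $f_J(i_*)\ge1-2^{-k}$. The Borel–Cantelli lemma finishes the proof. □

### A.4. Proof of Theorem 4.3

Write $p_\theta=p(\cdot|\theta)$, and let $[\theta]$ be the unit mass at $\theta$. Call $(\mu,\sigma)$ *wide* if $0\le\mu\le1/2$ and $0.9\le\sigma<1$. A *comb* of size $N$ at $x_0$ is the uniform distribution $\Gamma$ on the $N$ *teeth*
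$$\Big(x_0+\frac{l-1/2}N,\ \frac1{N\log N}\Big),\qquad1\le l\le N.$$
The *cell* of a tooth is the interval of length $1/N$ centered at its mean.

**The construction.** We build the truth $F$ and an unnormalized initial guess $H$ in rounds, starting from $F=[(0,1)]$ and $H=[(0,0.9)]$. Before round $k$, the truth is
$$F^\circ=\pi_*[(0,1)]+\sum_{c\in\mathcal C}\pi_c[c],$$
where $\mathcal C$ is a finite set of teeth. Its mixture has density $m^\circ$ and law $P^\circ$. The guess $H^\circ$ has support $\mathcal C\cup\mathcal O$, where $\mathcal O$ is a finite set of wide atoms.

In round $k$ we choose the following, in order:

1. a number $\delta=\delta_k\le2^{-k}/10$;
2. an integer $J$;
3. wide atoms $\theta_j=(j/(2J),\sigma_j)$, $0\le j\le J$, where $\sigma_0<\cdots<\sigma_J$ and $\sigma_0$ exceeds $1-1/k$ and all scales in $\mathcal O$;
4. a location $x_0\ge10$, at least 3 beyond the earlier locations;
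5. numbers $b_{\theta_j}\ge0$;
6. a large integer $n=n_k$.

With $t=a_n$ and $\Gamma$ the comb of size $N=n^3$ at $x_0$, set
$$F^{\rm new}=(1-\delta)F^\circ+\delta\Gamma,\qquad H^{\rm new}=H^\circ+\delta\Gamma+\frac\delta{J+1}\sum_je^{-b_{\theta_j}t}[\theta_j].$$
The true weight of $(0,1)$ is always at least $0.9$. By taking $n$ large in every round, we ensure $\delta\log N\ge20$ and the following properties.

(T1) Every tooth has density at most $0.01$ on $[-1,1]$, and mass at most $0.01$ on $(-\infty,0]$.

(T2) Every tooth gives mass at least $3/4$ to its own cell.

(T3) Within one standard deviation of the mean of a tooth, all other teeth have density at most 1.

Wide densities are at most 1 everywhere, and at least $0.1$ on $[-1,1]$.

**Step 1: growth rates.** Let $\mathcal S=\mathcal O\cup\mathcal C\cup\{\theta_0,\ldots,\theta_J\}$ and $P^\infty=(1-\delta)P^\circ+\delta\,\mathrm{Unif}[x_0,x_0+1]$. For a nonzero sub-probability vector $f$ on $\mathcal S$, put
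$$g_\theta(f)=P^\infty(p_\theta/m_f).$$
Let $f^{(j)}$ maximize $P^\infty\log m_f$ over probability vectors on $\mathcal C\cup\{\theta_j\}$. Write $m^{(j)}$ for its mixture and $g^{(j)}=g(f^{(j)})$. As in Lemma 2.1, $g^{(j)}_\theta\le1$ on $\mathcal C\cup\{\theta_j\}$. Equality holds wherever $f^{(j)}_\theta>0$, since $\sum_\theta f^{(j)}_\theta g^{(j)}_\theta=1$.

Let $c\in\mathcal C$ be a tooth from a round with constants $\delta'$ and $N'$. Its true weight is at least $0.9\delta'/N'$. Integrating within one standard deviation of its mean and using (T3),
$$f_c=0\ \Longrightarrow\ g_c(f)\ge0.1\,\delta'\log N'\ge2.\tag{A.6}$$
Also $f^{(j)}_{\theta_j}>1/8$, since otherwise (T1) would give $g^{(j)}_{\theta_j}\ge4P^\infty([-1,1])>1$. Thus $g^{(j)}_\theta=1$ on all of $\mathcal C\cup\{\theta_j\}$.

We claim that $J$, the $\sigma_j$ and $x_0$ can be chosen so that:

(R1) $g_{\theta_j}(f)\ge2$ whenever $f$ vanishes on $\theta_j,\ldots,\theta_J$;

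(R2) $g^{(j)}_{\theta_{j-1}}<1$ for $j\ge1$;

(R3) $g^{(0)}_\theta<1$ for $\theta\in\mathcal O$.

For large $x_0$, on $[x_0,x_0+1]$ the density $p_{\theta_j}$ exceeds $2/\delta$ times every density in $\mathcal S$ with a smaller scale. This gives (R1). It also gives
$$1-g^{(j)}_{\theta_{j-1}}=P^\infty\Big(\frac{p_{\theta_j}-p_{\theta_{j-1}}}{m^{(j)}}\Big)\ge\frac\delta2-8P^\circ\Big|1-\frac{p_{\theta_{j-1}}}{p_{\theta_j}}\Big|.$$
By dominated convergence, the right side is positive for all $j$ if $J$ is large and then $\sigma_0$ is close to 1. This proves (R2).

For (R3), let $x_0\to\infty$ and then $\sigma_0\to1$. Let $f$ be any resulting limit point of $f^{(0)}$, and let $f_*\ge1/8$ be its weight on the standard normal density $\phi$. By dominated convergence,
$$(1-\delta)P^\circ(p_c/m_f)=1\quad(c\in\mathcal C),\qquad(1-\delta)P^\circ(\phi/m_f)=1-\delta/f_*.$$
For $\theta\in\mathcal O$, the corresponding limit of $g^{(0)}_\theta$ is $(1-\delta)P^\circ(p_\theta/m_f)$.

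Put $\chi^2=\int(m^\circ-m_f)^2/m_f$. Averaging the displayed identities with weights $\pi_c,\pi_*$ gives
$$(1-\delta)\chi^2=\delta(f_*-\pi_*)/f_*.$$
In particular, $f_*\ge\pi_*\ge0.9$. Apply (T2), assigning the cell $(-\infty,5]$ to $\phi$. This gives
$$\chi\ge\|m_f-m^\circ\|\ge\tfrac12\Big(|f_*-\pi_*|+\sum_c|f_c-\pi_c|\Big)\ge f_*-\pi_*.$$
Hence $(1-\delta)\chi\le\delta/f_*$. For wide $\theta$, $\int(p_\theta-\phi)^2/\phi\le e^{1/4}/0.9-1<1/2$. Since $m_f\ge0.9\phi$, Cauchy–Schwarz gives
$$P^\circ\Big(\frac{p_\theta-\phi}{m_f}\Big)=\int\frac{(p_\theta-\phi)(m^\circ-m_f)}{m_f}\le\frac34\chi.$$
The limit of $g^{(0)}_\theta$ is therefore at most $1-\delta/4$. This proves (R3).

**Step 2: the schedule.** Given $0=s_0<\cdots<s_{J+1}=1$, let $\lambda_\theta$ be the continuous function that starts at $-b_\theta$ and has slope $g^{(j)}_\theta-1$ on $(s_j,s_{j+1})$. Take $b_\theta=0$ on $\mathcal O\cup\mathcal C$, and determine $b_{\theta_j}$ by $\lambda_{\theta_j}(s_j)=0$.

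Then $\lambda_c\equiv0$ for $c\in\mathcal C$. By (R1), $\lambda_{\theta_j}$ is negative on $[0,s_j)$, and it is zero on $[s_j,s_{j+1}]$. By (R2) and (R3), we can make the lengths $s_{j+1}-s_j$ decrease so rapidly that
$$\lambda_\theta<0\text{ on }(0,1]\ \ (\theta\in\mathcal O),\qquad\lambda_{\theta_{j-1}}<0\text{ on }(s_j,1]\ \ (1\le j\le J).\tag{A.7}$$

**Step 3: approximation of the recursion.** Run PR from the normalization of $H^{\rm new}$, with data from $m_{F^{\rm new}}$, and let $n\to\infty$. Let $f(i)$ be the restriction of $F_i$ to $\mathcal S$. Let $\omega_i$ be its total mass on wide atoms, so that $\omega_0\ge1/2$.

We always have $\omega_i\ge(1-w_i)\omega_{i-1}$. If $\omega_{i-1}\le1/8$, then (T1) gives
$$\log(\omega_i/\omega_{i-1})\ge\log(1-w_i+4w_i1\{|X_i|\le1\}).$$
The variables on the right are independent, with variances $O(w_i^2)$. Their means are nonnegative for all large $i$, uniformly in $n$. Since $\sum w_i^2<\infty$, Kolmogorov's inequality bounds their sums over all intervals from below by $-O_p(1)$. Hence $1/\min_i\omega_i=O_p(1)$.

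It therefore suffices to fix $\omega>0$ and work on the event that every $f(i)$ lies in the compact set $\mathcal D$ of sub-probability vectors with wide mass at least $\omega$.

We next show that the new comb is negligible at the data points. Let $\underline p$ be the minimum of the wide densities in $\mathcal S$. For large $n$, a new tooth has density at most $\underline p/N$ outside its cell, and $O(N\log N)\underline p$ inside it. So while its cell is unvisited, its $F_i$-mass is at most $N^{-1}e^{-a_i/2}$. Each new cell has probability $O(1/N)$. Thus, with probability tending to one, no new cell is visited twice by time $n$. In that case,
$$0\le\frac{m_{i-1}(X_i)}{m_{f(i-1)}(X_i)}-1\le O(N^{-1}+e^{-a_{i-1}/2}\log N).$$
Since $\log N=O(t)$, this tends to zero uniformly over $a_{i-1}\ge\sqrt t$.

For $f\in\mathcal D$ and $\theta\in\mathcal S$, we have $p_\theta/m_f\le Z/\omega$, where $Z=\max_{\mathcal S}p_\theta/\underline p$. Because wide scales are at least $0.9$, $Z(x)=O(e^{x^2/8})$. So the second moment of $Z(X_1)$ is bounded in $n$. It follows that $g_\theta$ is continuous on $\mathcal D$, and that the mean of $(p_\theta/m_f)(X_1)$ tends to $g_\theta(f)$ uniformly on $\mathcal D$.

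Expand the logarithm of the PR update. The quadratic remainders and the martingale term are $O_p(1)$, since $\sum w_i^2<\infty$. The steps with $a_{i-1}<\sqrt t$ contribute $O_p(\sqrt t)$. Omitting the new comb from the remaining steps costs $o_p(t)$. Thus, uniformly in $i\le n$ and $\theta\in\mathcal S$,
$$\frac{\log f_\theta(i)}t=-b_\theta+\frac1t\sum_{l\le i}w_l\{g_\theta(f(l-1))-1\}+o_p(1).\tag{A.8}$$

**Step 4: identification of the limit.** Consider any deterministic sequence of $\mathcal D$-valued paths that satisfy (A.8) with errors tending to zero. Put $f^n(s)=f(i-1)$ for $a_{i-1}\le st<a_i$. The functions
$$s\mapsto-b_\theta+\int_0^s\{g_\theta(f^n(u))-1\}\,du$$
are uniformly Lipschitz. Let $\ell=(\ell_\theta)$ be any subsequential uniform limit. By (A.8), $\ell_\theta\le0$, and $f^n_\theta\to0$ locally uniformly wherever $\ell_\theta<0$. We show that $\ell=\lambda$.

Suppose that they agree on $[0,s]$, where $s_j\le s<s_{j+1}$. On a short interval $I=[s,s']\subset[s_j,s_{j+1}]$, the masses of all atoms with $\lambda_\theta(s)<0$ tend to zero. These atoms include $\theta_{j+1},\ldots,\theta_J$. By (A.7), (R2) and (R3), every other atom has $g^{(j)}_\theta\le1$. Therefore, uniformly on $I$,
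$$P^\infty(m_{f^n}/m^{(j)})\le1+o(1).\tag{A.9}$$

Let $\theta\in\mathcal C\cup\{\theta_j\}$. By (A.6), (R1) and continuity of $g$, the function $\ell_\theta$ is increasing on any subinterval of $I$ where it is negative. Since $\ell_\theta(s)=0$, it vanishes on $I$. Averaging over these $\theta$ with weights $f^{(j)}_\theta$ gives
$$\int_I\{P^\infty(m^{(j)}/m_{f^n(u)})-1\}\,du\to0.$$
With (A.9), this shows that $\int_I\Psi(f^n(u))\,du\to0$, where
$$\Psi(f)=P^\infty\Big(\frac{m^{(j)}}{m_f}+\frac{m_f}{m^{(j)}}-2\Big)\ge0.$$
The function $\Psi$ is continuous on $\mathcal D$ and vanishes only when $m_f=m^{(j)}$. Hence $g(f^n)\to g^{(j)}$ in measure on $I$, and $\ell=\lambda$ on $I$. By continuity, $\ell=\lambda$ on $[0,1]$.

By (A.7) and (A.8), the $F_n$-mass of $\mathcal O\cup\{\theta_0,\ldots,\theta_{J-1}\}$ tends to zero in probability. The atom $\theta_J$ gives $(-\infty,0]$ probability less than $0.31$, and each tooth gives it at most $0.01$. So we can choose $n_k>n_{k-1}$ such that, in the model of round $k$,
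$$\Pr\Big(\int_{-\infty}^0m_{n_k}\le0.32\Big)\ge1-2^{-k}.$$

**Step 5: passage to the final model.** Let $F$ and $H$ be the total variation limits of the construction, and let $F_0$ be the normalization of $H$. They differ from their round-$k$ versions by $O(\sum_{l>k}\delta_l)$.

For fixed $n_k$, the law of the data is continuous in $F$ in total variation. Under the round-$k$ data law, $F_{n_k}$ is also continuous in probability as a function of the initial guess. To see this, note that one PR step increases the distance between two estimates $\Phi$ and $\Phi'$ by at most
$$2\int p(X_i|\theta)\,d|\Phi-\Phi'|(\theta)\big/m_\Phi(X_i).$$
The round-$k$ data density is bounded, so the numerator has conditional mean $O(\|\Phi-\Phi'\|)$. Induction on $i$ gives the continuity.

We may therefore choose the later $\delta_l$ so small that, in the final model, $\Pr(\int_{-\infty}^0m_{n_k}>1/3)\le2^{1-k}$ for every $k$. The Borel–Cantelli lemma gives the almost sure claim. Also $\int_{-\infty}^0m\ge0.9/2$.

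Finally, let $\Phi_k$ be $F$ with its atom at $(0,1)$ moved to the atom $\theta_0$ of round $k$. Then $\Phi_k$ has a bounded $F_0$-density. By joint convexity, $K(m,m_{\Phi_k})\le K(\phi,p_{\theta_0})\to0$. This proves both statements about the KL divergence. □
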